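# Information loss by pooling and its implications for large arrays of binary sensors with hidden states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information about a constant signal remains when the binary outputs of $N$ independent, identical, stationary sensors are added. Each sensor is a finite irreducible Markov network, in or out of equilibrium. We assume that some closed walk switches the output exactly twice, as local detailed balance guarantees. For two-state sensors, adding the outputs loses nothing. For sensors with hidden states, we prove that the Fisher information of the sum per unit time is $Nf+g+O(1/N)$ in the long time limit. Here $f$ is the information in two numbers, the time average and the number of switches, and $g$ is an explicit spectral integral. Whenever their means respond to the signal, these two numbers asymptotically exhaust the sum, although the information lost by adding can be arbitrarily large. At fixed observation time, at most two combinations of competing signals admit unbiased estimates whose variance vanishes as $N$ grows. For a six-state sensor that measures a hidden affinity, the total information even decays like $1/N$.

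## I. Introduction

Berg and Purcell estimated a concentration from the time for which a receptor is occupied [1]. Endres and Wingreen showed that counting the binding events as well halves the variance [2]. Hartich and Seifert traced this half bit to an asymmetry of the rates and followed it through two levels of coarse graining of a sensor array [3]. First, the individual outputs are added, a step that we call pooling. Second, their sum is replaced by its linear noise approximation. For two-state sensors, the first step is lossless and the second loses what time averaging loses. Recent work has extended the analysis of the second step to reaction networks with fluctuating inputs [4,5].

The first step is lossless because a two-state sensor has no memory. Real receptors have hidden states, which record, for example, which ligand is bound [6,7] or how far a driven cycle has advanced [8]. The durations of individual binding events then carry information, but the sum does not show which unbinding event belongs to which binding event.

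Inference from such sums has a long history for ion channels [9–12] and renewal processes [13], and forgetting labels is known to reduce Fisher information [14]. For sums of real random variables, the Fisher information about a shift approaches its Gaussian value with a relative error $O(1/N)$ under suitable conditions [15–17]. To our knowledge, no corresponding result gives the information in a pooled trajectory. Here the summands are entire paths, and the estimates must remain uniform as the paths become long.

In this paper, we obtain this information up to $O(1/N)$ per unit time for independent stationary sensors that meet the mild condition of Sec. II. The two statistics of Refs. [1–3] turn out to determine its leading term for every such sensor. All other features of the trajectory together contribute an amount that stays bounded as sensors are added. We borrow from Refs. [15,16] the strategy of showing that a function of a sum can be nearly additive only if it is nearly linear. The main new ingredient is a proof of this property on path space with a constant that does not depend on the observation time.

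Section II introduces the sensors, and Sec. III states the results. Section IV applies them to the linear noise approximation and to competing signals, and Sec. V concludes. Appendix A reduces the expansion to three statements, which are proved in Appendices B–D. Appendix E treats the mutual information, and Appendix F the examples.

## II. Model

A sensor is an irreducible Markov process $z_t$ on a finite set of states. Each directed edge $e=(i\to j)$ of a fixed graph has a rate $w_e(x)>0$ that depends smoothly on the signal $x$. Only the output $y_t=y(z_t)\in\{0,1\}$ is visible. With $\sigma_e\equiv y(j)-y(i)$, we call $e$ a *switch* if $\sigma_e=\pm1$, and *silent* otherwise.

We assume throughout that **some closed walk $\gamma_0$ contains exactly two switches**. Any switch that can be reversed provides such a walk, so local detailed balance suffices. The condition also holds for an irreversible ring with one empty state.

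The array consists of $N$ independent copies, each stationary at the given value of $x$. We observe the total activity
$$Y_s\equiv\sum_{a=1}^Ny_s^{(a)},\qquad 0\le s\le t,$$
and denote the Fisher information of this trajectory by $F_N(t)$. The separate outputs would contain $NF_1(t)$.

The statistics of Ref. [3] are $\boldsymbol m\equiv(\tau_1,n_{\rm tot})$, where $\tau_1=\int_0^tY_s\,ds$ and $n_{\rm tot}$ is the number of jumps of $Y$. Their mean is $Nt\boldsymbol\mu$ with $\boldsymbol\mu\equiv(p,2J)$. Here $p=\langle y\rangle$, and $J$ is the mean rate of upward switches of one sensor.

Let $\pi$ be the stationary distribution and $\nabla u_e\equiv u_j-u_i$. Let $Q$ be the generator, $(Qu)_i=\sum_jw_{ij}(u_j-u_i)$, and let $\lambda_i$ be the total rate of switches out of state $i$. For vectors on the edges we use the scalar product $(\zeta,\zeta')\equiv\sum_e\pi_iw_e\,\zeta_e\overline{\zeta'_e}$. Define
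$$\begin{aligned}\zeta^1(\omega)&\equiv\nabla(\mathrm i\omega-Q)^{-1}(y-p),\\ \zeta^2(\omega)&\equiv|\sigma|+\nabla(\mathrm i\omega-Q)^{-1}(\lambda-2J),\end{aligned}\tag{1}$$
where the inverse acts on functions with zero mean. Then
$$\Sigma_{\nu\nu'}(\omega)\equiv\big(\zeta^\nu(\omega),\zeta^{\nu'}(\omega)\big)\tag{2}$$
is the spectral matrix of the output and the train of switches of one sensor. It is positive definite, and $\Sigma(0)$ is the long time covariance of $\boldsymbol m$ per sensor and unit time (Appendix A).

Below, $C$ and the constants in $O(\cdot)$ depend only on the graph, the function $y$, upper and lower bounds on the rates, and a bound on $|\partial_x\ln w_e|$. They never depend on $N$ or $t$.

## III. Main results

The squared signal-to-noise ratio of the best linear combination of $\tau_1$ and $n_{\rm tot}$ is, per sensor and unit time,
$$f\equiv\boldsymbol\mu'^{\top}\Sigma(0)^{-1}\boldsymbol\mu',\tag{3}$$
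where a prime on $\boldsymbol\mu$, $p$ or $J$ denotes $\partial_x$. The weights of this combination are $\boldsymbol\theta\equiv\Sigma(0)^{-1}\boldsymbol\mu'$. We remove the corresponding part from the response of the rates, which leaves
$$r_e\equiv\partial_x\ln w_e-\theta_1\zeta^1_e(0)-\theta_2\zeta^2_e(0).\tag{4}$$
Let $\delta$ denote the derivative at $\epsilon=0$ under $w_e\to w_e\mathrm e^{\epsilon r_e}$. This residual perturbation has $\delta p=\delta J=0$, but it may change the spectrum. We define
$$g\equiv\frac1{4\pi}\int_{-\infty}^{\infty}\operatorname{tr}\big[(\Sigma^{-1}\delta\Sigma)^2\big]\,d\omega .\tag{5}$$

Our **first main result** is that, for every sensor of Sec. II and all $N\ge1$ and $t\ge1$,
$$\left|\frac{F_N(t)}{t}-Nf-g\right|\le C\left(\frac1N+\frac Nt\right)+\varepsilon(t),\tag{6}$$
where $\varepsilon(t)$ does not depend on $N$ and vanishes as $t\to\infty$. In particular, at fixed $N$, every long time limit point of $F_N(t)/t$ lies within $C/N$ of $Nf+g$. Moreover,
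$$|F_N(t)-Ntf|\le C(N+t).\tag{7}$$

For a two-state sensor, $\zeta^1(0)$ and $\zeta^2(0)$ span all edge vectors, so $r=0$ and $g=0$. With the asymmetry parameter $\alpha=-\partial_x\ln w_{10}$ of Ref. [3], we recover $f=J(2\alpha^2-2\alpha+1)$. In that case $\boldsymbol m$ determines the path weight up to boundary terms. With hidden states it does not, but by Eq. (7) it still exhausts the pooled trajectory as $N,t\to\infty$, provided that $\boldsymbol\mu'\ne0$.

The reason is that two sensors in the same state can exchange their futures without changing $Y$. The part of the information that survives these exchanges at order $N$ is linear in the switching events. For a constant signal, linear functionals respond only through $p$ and $J$.

Equation (5) is Whittle's formula for a Gaussian process [18], evaluated along the residual perturbation. It measures what fluctuation analysis [9] can add to $\boldsymbol m$. The subtraction in Eq. (4) is necessary: with $\partial_x\Sigma$ in place of $\delta\Sigma$, the integral diverges whenever $J'\neq0$.

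Our **second main result** concerns the mutual information, and it does not require a weak signal. Let $x$ have a continuously differentiable density $P(x)$ on the real line, with $\int(\partial_xP)^2/P<\infty$, that vanishes outside a compact interval. Suppose that $\boldsymbol\mu(x)$ is one-to-one and $\boldsymbol\mu'\neq0$ on this interval. Then, as $N\to\infty$ and $t\to\infty$ in any manner,
$$\begin{aligned}I[x{:}\{Y_s\}_{0\le s\le t}]&=I[x{:}\tau_1,n_{\rm tot}]+o(1)\\&=H[x]+\frac12\Big\langle\ln\frac{Ntf(x)}{2\pi\mathrm e}\Big\rangle+o(1),\end{aligned}\tag{8}$$
where $H[x]$ is the differential entropy. Thus the formula obtained in Ref. [3] for two-state sensors holds for large pooled arrays with hidden states.

Our **third main result** concerns signals to which the two means do not respond. For all $N\ge1$ and $t\ge1$,
$$F_N(t)\le\begin{cases}Ct&\text{if }p'=J'=0,\\ Ct/N&\text{if, in addition, }\partial_x\Sigma(\omega)\equiv0.\end{cases}\tag{9}$$

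All three orders, $N$, $1$ and $1/N$, occur in one six-state sensor. Let a hidden variable $l\in\{1,2,3\}$ hop on a ring with rate 1 in both directions. Let the output flip in either direction with rate $\lambda_l$, where $\lambda_1,\lambda_2,\lambda_3$ are positive and distinct. Appendix F shows the following at $x=0$.

- If the signal multiplies the flip rates by $\mathrm e^x$, then $f>0$.
- If it multiplies the hopping rates by $\mathrm e^x$, then $f=0$ and $g>0$.
- If it drives the ring, with hopping rates $\mathrm e^{\pm x/2}$, then $F_N(t)$ lies between two positive multiples of $t/N$.

In the last case a single sensor reveals the direction of the hidden current, and a large array is worse than one sensor. This case also shows that the error $1/N$ in Eq. (6) cannot be improved.

## IV. Linear noise approximation and competing signals

As in Ref. [3], the linear noise approximation replaces $Y$ by a Gaussian process whose mean follows the signal and whose covariance is fixed at the reference value of $x$. Its Fisher information is $N[tf_\tau+O(1)]$ with
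$$f_\tau\equiv p'^2/\Sigma_{11}(0),\tag{10}$$
which is the value for time averaging (Appendix A).

We measure a loss by half the logarithm of a ratio of Fisher informations. For long times and large arrays, the two levels of coarse graining then cost
$$\Delta\mathcal I_{\rm pool}=\frac12\ln\frac{f_{\rm single}}{f},\qquad\Delta\mathcal I_{\rm lin}=\frac12\ln\frac f{f_\tau},\tag{11}$$
where $f_{\rm single}$ is the Fisher information rate of one sensor and $p'\ne0$.

As an example, consider a receptor with one empty state. Ligand $l=1,\dots,d$ binds with rate $c_l$, which is proportional to its concentration, and unbinds with rate $\rho_l$ [6,7]. First take $d=2$, a known background $c_2=\rho_2=1$, and the signal $x=c_1$. Write $\rho\equiv\rho_1$ and $q\equiv1-1/\rho$. When the limit $c_1\to0$ of a rare ligand is taken last, Appendix F gives
$$\Delta\mathcal I_{\rm pool}\to\begin{cases}-\frac12\ln(1-q^4),&\rho>1/2,\\ \infty,&\rho\le1/2,\end{cases}\qquad\Delta\mathcal I_{\rm lin}\to\frac12\ln(4\rho^2-4\rho+2).\tag{12}$$
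The second expression is the loss found in Ref. [3], with $\alpha$ replaced by $\rho$. The first loss, which vanishes for two-state sensors, is unbounded. Its divergence at $\rho=1/2$ reflects the scaling transition that Mora found for individually observed receptors [6]. The coefficient $f$ stays finite there, so the pooled array has no such transition at leading order.

Now let the signal of an arbitrary sensor have $d$ components. At least $d-2$ independent directions leave $p$ and $J$ unchanged to first order, and Eq. (9) applies along each of them. Consider a function of the signal whose gradient is not in the span of the gradients of $p$ and $J$. By the Cramér–Rao inequality, every unbiased estimate of it has variance at least ${\rm const}/t$, **however large $N$ is**.

For the receptor above,
$$\frac J{1-p}=\sum_lc_l,\qquad\frac p{1-p}=\sum_l\frac{c_l}{\rho_l}.\tag{13}$$
Adding receptors can therefore make the error small only for functions of these two sums. For $d\ge3$ and distinct $\rho_l$, no individual concentration is such a function.

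## V. Conclusion

The time average and the number of switches, which are nearly sufficient for a two-state sensor because of its simple path weight, play the same role for large pooled arrays of sensors with hidden states. The spectrum adds a term of order $N^0$ to the information rate, and everything else contributes $O(1/N)$. To gain more from many receptors, a cell has to process their states before adding them, as the cascades of Ref. [6] do.

Our results assume independent sensors, a constant signal and perfect time resolution. We have not optimized the constants, which may be large when the rates are widely separated. It remains open whether a signal that first appears in correlations of order $k>3$ gives an information rate of order $N^{2-k}$, and how interactions between the sensors change Eq. (6).

## Appendix A: Linear functionals and the score

### 1. Covariances

For one sensor, let $n_e(s)$ count the transitions along $e=(i\to j)$, and let $n_\pm(s)$ count the upward and downward switches. The processes
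$$M_e(s)\equiv n_e(s)-w_e\int_0^s\mathbb 1(z_{s'}=i)\,ds'$$
are orthogonal martingales with variances $\pi_iw_es$. Let $u^\nu$ be the functions to which $\nabla$ is applied in Eq. (1). Dynkin's formula for $\mathrm e^{-\mathrm i\omega s}u^\nu(z_s)$ gives
$$\int_0^t\mathrm e^{-\mathrm i\omega s}(dm_\nu-\mu_\nu\,ds)=\sum_e\zeta_e^\nu(\omega)\int_0^t\mathrm e^{-\mathrm i\omega s}dM_e+u^\nu(z_0)-\mathrm e^{-\mathrm i\omega t}u^\nu(z_t).\tag{A1}$$
This identifies Eq. (2) as the spectral matrix.

Suppose that $b_1\zeta^1+b_2\zeta^2=0$. Summing along $\gamma_0$ gives $b_2=0$. Since $y$ is not constant, $\zeta^1\ne0$, and so $b_1=0$. Hence $\Sigma(\omega)$ is positive definite.

### 2. The pooling operator

Let $\mathcal H$ be the Hilbert space of centered functionals of one hidden path on $[0,t]$, with $\|X\|^2=\langle X^2\rangle$. Let $\mathcal V\subset\mathcal H$ be the closure of the centered versions of the visible linear functionals
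$$b\,y_0+\int_0^th_+\,dn_++\int_0^th_-\,dn_-,\qquad h_\pm\in L^2[0,t].\tag{A2}$$
Those with bounded $h_\pm$ form a dense subspace $\mathcal V_0$ and have moments of all orders. We write $\mathsf P$ for the orthogonal projection onto $\mathcal V$ and define
$$\Pi_NX\equiv\Big\langle\sum_aX^{(a)}\,\Big|\,Y\Big\rangle,$$
where $Y$ stands for the whole pooled trajectory. For $v\in\mathcal V$, the sum $\sum_av^{(a)}$ is a function of $Y$. Therefore
$$\|\Pi_NX\|^2=N\|\mathsf PX\|^2+\|\Pi_N(X-\mathsf PX)\|^2.\tag{A3}$$

Appendix B proves that, for every $R\in\mathcal H$ orthogonal to $\mathcal V$,
$$\|\Pi_NR\|\le C\|R\|.\tag{A4}$$
Appendix C proves that there is a symmetric tensor $T_R\in\mathcal V\otimes\mathcal V$, whose scalar product with $v\otimes v'$ is $\langle Rvv'\rangle$ for $v,v'\in\mathcal V_0$, such that
$$\|T_R\|\le C\|R\|,\qquad\Big|\|\Pi_NR\|^2-\tfrac12\|T_R\|^2\Big|\le\frac CN\|R\|^2.\tag{A5}$$

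### 3. Derivation of Eqs. (6), (7), (9) and (10)

The scores of one hidden path for the signal and for the residual perturbation are
$$\begin{aligned}S&=\partial_x\ln\pi(z_0)+\sum_e(\partial_x\ln w_e)M_e(t),\\ R_t&=\delta\ln\pi(z_0)+\sum_er_eM_e(t).\end{aligned}$$
The score of a coarse-grained observation is the conditional mean of the full score. Hence $F_N(t)=\|\Pi_NS\|^2$.

Multiplying Eq. (A1) at $\omega=0$ by $S$, averaging, dividing by $t$ and letting $t\to\infty$ gives $\mu_\nu'=(\partial_x\ln w,\zeta^\nu(0))$. Thus $r$ is orthogonal to both $\zeta^\nu(0)$, and the same formula gives $\delta p=\delta J=0$. The mean of (A2) depends on the rates only through $p$ and $J$. Consequently $R_t\perp\mathcal V$.

By Eq. (A1),
$$S=\boldsymbol\theta\cdot(\boldsymbol m-\boldsymbol\mu t)+R_t+\beta,\tag{A6}$$
where $\beta$ is a bounded function of $z_0$ and $z_t$. The first term lies in $\mathcal V$. Put $\beta^\perp\equiv\beta-\mathsf P\beta$. Since $\|S-R_t\|^2=tf+O(1)$, we find
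$$\begin{aligned}\|\mathsf PS\|^2&=\|S-R_t\|^2-\|\beta^\perp\|^2=tf+O(1),\\ S-\mathsf PS&=R_t+\beta^\perp .\end{aligned}$$
As $\|R_t\|^2=O(t)$, Eqs. (A3) and (A4) give Eq. (7). Equation (A5) gives
$$F_N(t)=N[tf+O(1)]+\tfrac12\|T_{R_t}+T_{\beta^\perp}\|^2+O(t/N),$$
with $\|T_{\beta^\perp}\|=O(1)$. Appendix D proves
$$\lim_{t\to\infty}\|T_{R_t}\|^2/2t=g,\tag{A7}$$
and that $T_{R_t}=0$ if $\delta\Sigma\equiv0$. Equation (6) follows.

If $\boldsymbol\mu'=0$, then $\boldsymbol\theta=0$, $S=R_t$ and $\delta=\partial_x$. The two cases of Eq. (9) now follow from Eqs. (A4) and (A5).

Finally, for a Gaussian process with fixed covariance, the Fisher information is the supremum of the squared response divided by the variance, taken over linear functionals. For the linear noise approximation, this is $N$ times the squared norm of the projection of $S$ onto the closed span of the variables $y_s-p$. Repeating the argument around Eq. (A6) with $\zeta^1$ alone gives Eq. (10).

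## Appendix B: Suppression of nonlinear functionals

Let $\mathcal W\subset\mathcal H$ be the closed space of hidden linear functionals
$$u(z_0)+\sum_e\int_0^tc_e(s)\,dM_e(s),$$
with centered $u$ and deterministic $c_e\in L^2[0,t]$. Let $G$ be a centered function of $Y$ with $\|G\|=1$, and put $G_1\equiv\langle G|z^{(1)}\rangle$. We prove the two estimates
$$\operatorname{dist}(G_1,\mathcal W)\le\frac1{N\sqrt{\min_i\pi_i}},\tag{B1}$$
$$\operatorname{dist}(A,\mathcal V)\le C\,\|A-\langle A|y\rangle\|\quad\text{for }A\in\mathcal W,\tag{B2}$$
where $y$ stands for the output on $[0,t]$.

These estimates imply Eq. (A4). Indeed, $G_1$ depends only on the output of sensor 1. If $A$ is its projection onto $\mathcal W$, then $\|A-\langle A|y\rangle\|\le\|A-G_1\|$. Thus $\operatorname{dist}(G_1,\mathcal V)\le C/N$, and for $R\perp\mathcal V$,
$$\langle G\,\Pi_NR\rangle=N\langle G_1R\rangle\le C\|R\|.$$
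Taking the supremum over $G$ gives Eq. (A4).

### 1. Proof of Eq. (B1)

We use the martingale representation theorem [19]. It states that every square-integrable functional of a finite Markov process is a function of the initial state plus integrals of predictable processes against the compensated transition counts.

For $X\in\mathcal H$ orthogonal to $\mathcal W$, the theorem gives $X=\sum_e\int\xi_e\,dM_e$ with
$$\langle\xi_e(s)\,|\,z_{s-}=i\rangle=0$$
for almost every $s$, where $i$ is the source of $e$.

The occupation numbers $Z_i$ of the array form a Markov process, and $G$ is a functional of this process. Hence
$$G=G_0(Z(0))+\sum_e\int\eta_e\sum_adM_e^{(a)},\qquad\sum_ew_e\int\langle\eta_e^2Z_i\rangle\,ds\le1.$$
Put $B_e\equiv\sum_a\mathbb 1(z^{(a)}_{s-}=i)\,\xi_e^{(a)}$. Then
$$N\langle G_1X\rangle=\Big\langle G\sum_aX^{(a)}\Big\rangle=\sum_ew_e\int\langle\eta_eB_e\rangle\,ds.$$
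Given the current states of all sensors, $B_e$ is a sum of $Z_i$ independent centered terms. With the convention $0/0=0$, it follows that $\langle B_e^2/Z_i\rangle\le\langle\xi_e^2|z_{s-}=i\rangle$. By the Cauchy–Schwarz inequality,
$$N^2\langle G_1X\rangle^2\le\sum_ew_e\int\langle\xi_e^2|z_{s-}=i\rangle\,ds\le\frac{\|X\|^2}{\min_i\pi_i},$$
which is Eq. (B1).

### 2. Proof of Eq. (B2): localization

After rescaling time by a factor between 1 and 2, we may take $t$ to be an integer. Integration by parts turns the time integrals in $A$ into sums over transitions. With new $u$ and $c_e$, we thus have
$$A=u(z_0)+\sum_e\int_0^tc_e\,dn_e.$$
Extend the stationary path to $[-2,t+2]$. Set $c=\nabla u$ before time $0$ and $c=0$ after time $t$, so that $A=u(z_{-2})+\sum_e\int_{-2}^{t+2}c_e\,dn_e$.

For $k=0,\dots,t$, let $A_k$ be the part of this integral over $[k-2,k+2]$. Let $D_k$ be its mean conditional variance, given the output on that interval and the states $z_{k\pm2}$.

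Choose all $k$ in one residue class modulo 4. Condition on the entire output and on the hidden path outside the interiors of the chosen intervals. By the Markov property, the pieces inside them are then independent. Since further conditioning reduces the mean variance, adding the four classes gives
$$\sum_kD_k\le4\|A-\langle A|y\rangle\|^2.\tag{B3}$$

### 3. The local estimate

We claim that, on $I_k\equiv[k-1,k+1]$,
$$c_e(s)=\nabla u_e^k+h^k_{\sigma_e}(s)+\epsilon_e^k(s),\qquad\sum_e\int_{I_k}(\epsilon_e^k)^2\,ds\le CD_k,\tag{B4}$$
for some function $u^k$ on the states and some $h^k_\pm\in L^2(I_k)$, with $h_0^k\equiv0$.

Draw two paths $z,z'$ on $[k-2,k+2]$ that share their output and endpoints and are conditionally independent given these. Then
$$2D_k=\langle[A_k(z)-A_k(z')]^2\rangle.$$
Fix a state $o$ on $\gamma_0$, and two closed walks $\gamma,\gamma'$ from $o$ with equally many switches. The event that $z$ follows $\gamma$ and $z'$ follows $\gamma'$ is parametrized by the common switching times and the times of the silent steps of each path.

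The density of these times is the product of the two path weights, divided by the density of the output and endpoints. For fixed walks, the path weights are bounded below. The denominator is at most a power of the largest escape rate. Therefore
$$\int[A_k(z)-A_k(z')]^2\,d(\text{times})\le CD_k,\tag{B5}$$
where the integral runs over all admissible times. We will use only finitely many pairs of walks, which depend only on the graph and on $y$.

Let $e_\pm$ be the two switches of $\gamma_0$. Put $d_e\equiv c_e-c_{e_{\sigma_e}}$ for a switch and $d_e\equiv c_e$ for a silent edge. Let $\kappa_e$ be the mean of $d_e$ over $I_k$.

*First, each $d_e$ is nearly constant.* For a switch $e$, choose $\gamma$ through $e$ and $\gamma'$ through $e_{\sigma_e}$. The numbers of switches preceding these two steps have the same parity, as do the numbers following them. We equalize both by adding copies of $\gamma_0$ at the ends. Let the two distinguished steps occur at a common time $s\in I_k$, and all other steps outside $I_k$.

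For a silent edge $e$, take $\gamma'=\gamma$ through $e$. Let this step of $z$ occur at $s\in I_k$, and all other steps of both paths outside $I_k$.

In both cases, $A_k(z)-A_k(z')$ equals $d_e(s)$ plus a term that does not depend on $s$. The other times range over a fixed set of positive volume. Equation (B5) thus gives
$$\int_{I_k}(d_e-\kappa_e)^2\,ds\le CD_k.\tag{B6}$$

*Second, the constants nearly form a gradient.* Write $\kappa(\gamma)$ for the sum of $\kappa_e$ along a walk. Compare a closed walk $\gamma$ from $o$ that has $2l$ switches with $l$ repetitions of $\gamma_0$, placing all steps in $I_k$. The functions $c_{e_\pm}$ cancel at the common switching times. Equations (B5) and (B6) then give
$$|\kappa(\gamma)-l\kappa(\gamma_0)|\le C\sqrt{D_k}.$$
Hence $\tilde\kappa_e\equiv\kappa_e-\kappa(\gamma_0)\mathbb 1(\sigma_e=1)$ sums to $O(\sqrt{D_k})$ along each fixed closed walk from $o$.

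For every state $i$, fix a walk from $o$ to $i$ and a walk back. Let $u_i^k$ be the sum of $\tilde\kappa$ along the first of these. For $e=(i\to j)$, comparing the closed walks $o\to i\to j\to o$ and $o\to j\to o$ yields
$$\tilde\kappa_e=\nabla u_e^k+O(\sqrt{D_k}).$$
Equation (B4) follows with $h_+^k=c_{e_+}+\kappa(\gamma_0)$ and $h_-^k=c_{e_-}$.

### 4. Joining the intervals

Equation (B4) holds without error on $[-1,0]$ with $u^{-1}\equiv u$ and $h^{-1}\equiv0$. It also holds without error on $[t,t+1]$ with $u^{t+1}\equiv0$ and $h^{t+1}\equiv0$. Put $D_{-1}=D_{t+1}=0$.

For $k=0,\dots,t+1$, the representations $k-1$ and $k$ both hold on $[k-1,k]$. Averaging their difference over this interval gives
$$\nabla(u^{k-1}-u^k)_e=b_{\sigma_e}+O(\Delta_k),\qquad\Delta_k^2\equiv D_{k-1}+D_k,$$
with numbers $b_\pm$ that depend on $k$, and $b_0=0$. Summing along $\gamma_0$ shows that $b_++b_-=O(\Delta_k)$. Since the graph is connected,
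$$u^{k-1}-u^k=\text{const}+b_+y+O(\Delta_k).\tag{B7}$$

Using representation $k$ on $[k,k+1]$, we obtain
$$A=\sum_{k=0}^t(u^{k-1}-u^k)(z_k)+(u^t-u^{t+1})(z_t)+\sum_{k=0}^{t-1}\sum_e\int_k^{k+1}(h^k_{\sigma_e}+\epsilon_e^k)\,dn_e.$$
Each $y_k$ is of the form (A2). By Eqs. (B4) and (B7), $A$ is therefore an element of $\mathcal V$, plus a constant, plus $\sum_{k=0}^tX_k$. Here $X_k$ depends only on the path on $[k,k+1]$, and
$$\langle X_k^2\rangle\le C(D_{k-1}+D_k+D_{k+1}).$$
A finite irreducible Markov process mixes exponentially, so the correlation coefficient of $X_k$ and $X_{k'}$ is at most $C\mathrm e^{-|k-k'|/C}$. Hence $\operatorname{Var}\sum_kX_k\le C\sum_kD_k$. Together with Eq. (B3), this proves Eq. (B2).

## Appendix C: The contribution of pairs

We now derive Eq. (A5) from Eq. (A4). Let $R\perp\mathcal V$ and $\|R\|=1$. Errors of random variables are measured in the $L^2$ norm. For symmetric $\Psi\in\mathcal H\otimes\mathcal H$, define
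$$U_N(\Psi)\equiv\frac1N\sum_{a<b}\Psi(z^{(a)},z^{(b)}),\qquad\|U_N(\Psi)\|^2=\frac{N-1}{2N}\|\Psi\|^2.$$

### 1. Replacing the sum by a sum over pairs

Fix $N_0\ge\max(2,2C^2)$, with $C$ from Eq. (A4), and define $KX\equiv\langle\Pi_{N_0}X|z^{(1)}\rangle$. Since
$$\langle X'KX\rangle=\langle\Pi_{N_0}X'\,\Pi_{N_0}X\rangle/N_0,$$
the operator $K$ is self-adjoint. It is the identity on $\mathcal V$ and has norm at most $1/2$ on $\mathcal V^\perp$. Put $X\equiv(1-K)^{-1}R$, so that $\|X\|\le2$, and
$$\Gamma\equiv\sum_{a\le N_0}X^{(a)}-\Pi_{N_0}X.$$
This symmetric function has zero conditional mean given the pooled trajectory of its $N_0$ sensors.

The Hoeffding decomposition [20] writes $\Gamma$ as an orthogonal sum of terms $\Gamma_k$ over the subsets of size $k$, each centered in every argument. By construction, $\Gamma_1=(1-K)X=R$.

For $N\ge N_0$, sum $\Gamma$ over all subsets of $N_0$ sensors and divide by $\binom{N-1}{N_0-1}$. The result has zero conditional mean given $Y$, because $Y$ is determined by the pooled trajectory of any subset together with the remaining, independent sensors. Each term $\Gamma_k$ appears with the coefficient
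$$\binom{N-k}{N_0-k}\Big/\binom{N-1}{N_0-1}=O(N^{1-k}).$$
The terms with $k\ge3$ therefore have total norm $O(N^{-1/2})$. With $\Psi\equiv-(N_0-1)\Gamma_2$, which is independent of $N$ and has norm at most $C$, we obtain
$$\Pi_NR=\langle U_N(\Psi)|Y\rangle+O(N^{-1/2}).\tag{C1}$$

### 2. Only the linear part of each argument remains

Let $\Xi\in\mathcal V^\perp\otimes\mathcal H$. Split the sensors into two groups of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. The variable $N^{-1}\sum_{a\ne b}\Xi(z^{(a)},z^{(b)})$ equals $(N-1)/(N_1N_2)$ times the average, over all splittings, of the sum with $a$ in the first group and $b$ in the second.

Given the pooled trajectories of both groups, this last sum has conditional mean $(\Pi_{N_1}\otimes\Pi_{N_2})\Xi$. By Eq. (A4), its norm is at most $C\sqrt{N_2}\|\Xi\|$. Conditioning on $Y$ can only reduce the norm. Hence the original variable has a conditional mean of norm at most $CN^{-1/2}\|\Xi\|$.

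The same holds with the arguments exchanged. We may therefore replace $\Psi$ in Eq. (C1) by $\Psi_{\mathcal V}\equiv(\mathsf P\otimes\mathsf P)\Psi$.

To identify $\Psi_{\mathcal V}$, take $v,v'\in\mathcal V_0$. Multiply Eq. (C1) by $N^{-1}\sum_av^{(a)}\sum_bv'^{(b)}$, which is a function of $Y$ whose norm is bounded in $N$, and average. The left side gives $\langle Rvv'\rangle$. As $N\to\infty$, the right side tends to the scalar product of $\Psi_{\mathcal V}$ with $v\otimes v'$. Thus $T_R=\Psi_{\mathcal V}$ exists and $\|T_R\|\le C$.

### 3. Evaluating the norm

The bounded linear map $R\mapsto T_R$ has a bounded adjoint $T^*$, with
$$T^*(v\otimes v)=(1-\mathsf P)(v^2-\langle v^2\rangle)\quad\text{for }v\in\mathcal V_0.$$
Consider
$$\Theta(\Xi)\equiv U_N(\Xi)+\frac1{2N}\sum_a(T^*\Xi)^{(a)}.$$
For $\Xi=v\otimes v$,
$$2N\Theta=\Big(\sum_av^{(a)}\Big)^2-N\langle v^2\rangle-\sum_a[\mathsf P(v^2-\langle v^2\rangle)]^{(a)},$$
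which is a function of $Y$. By linearity and continuity, $\Theta(\Xi)$ is a function of $Y$ for every symmetric $\Xi\in\mathcal V\otimes\mathcal V$.

Take $\Theta=\Theta(T_R)$. Its second term has norm $O(N^{-1/2})$ and is orthogonal to the first. Consequently,
$$\begin{aligned}\|\Pi_NR-\Theta\|^2&=O(1/N),\\ \|\Theta\|^2&=\tfrac12\|T_R\|^2+O(1/N),\\ \langle\Theta\,\Pi_NR\rangle&=\Big\langle\Theta\sum_aR^{(a)}\Big\rangle=\tfrac12\|T_R\|^2 .\end{aligned}$$
Inserting these into
$$\|\Pi_NR\|^2=2\langle\Theta\,\Pi_NR\rangle-\|\Theta\|^2+\|\Pi_NR-\Theta\|^2$$
proves Eq. (A5) for $N\ge N_0$. Smaller $N$ are covered by enlarging $C$.

## Appendix D: Spectral representation

Extend one stationary sensor to the whole time axis. For $\psi\in L^2(\mathbb R;\mathbb R^2)$, define
$$\Phi(\psi)\equiv\int\psi_1\,[(y-p)\,ds+dy]+\int\psi_2\,[dn_{\rm tot}-2J\,ds].$$
The covariance of these variables is given by the Fourier multiplier
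$$\tilde\Sigma\equiv B\Sigma B^\dagger,\qquad B\equiv\operatorname{diag}(1+\mathrm i\omega,1).$$

At high frequency, $(1+\mathrm i\omega)\zeta^1=\sigma+O(1/\omega)$ and $\zeta^2=|\sigma|+O(1/\omega)$. Hence $\tilde\Sigma=2J\,\mathbf 1+O(1/\omega)$, and this expansion can be differentiated with respect to the rates. It follows that $\tilde\Sigma$ is bounded above and below by positive constants. Since $\delta J=0$, the function $\delta\tilde\Sigma$ is bounded and square integrable.

Let $E_t$ be the sum of $L^2([0,t];\mathbb R^2)$ and the line spanned by $(\mathrm e^s\mathbb 1(s<0),0)$. The map $\Phi$ sends this last function to $y_0-p$. On $[0,t]$, the output is recovered linearly from $y_0$ and $(y-p)\,ds+dy$ by solving a first order differential equation. Thus $\Phi$ is an isomorphism from $E_t$ onto $\mathcal V$.

Let $\chi$ be the projection onto $E_t$, and write $[a]\equiv\chi a\chi$ for the compression of a Fourier multiplier $a$. Since $\langle R_tvv'\rangle=\delta\operatorname{Cov}(v,v')$, we have
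$$\|T_{R_t}\|=\big\|[\tilde\Sigma]^{-1/2}[\delta\tilde\Sigma][\tilde\Sigma]^{-1/2}\big\|_{\rm HS},\tag{D1}$$
where HS denotes the Hilbert–Schmidt norm. In particular, $T_{R_t}=0$ if $\delta\Sigma\equiv0$.

The rest is the classical Toeplitz argument [21]. Let $b$ be a bounded, square-integrable multiplier with convolution kernel $\check b$. If $\chi_0$ projects onto $L^2([0,t];\mathbb R^2)$, then
$$\begin{aligned}\|b\chi_0\|_{\rm HS}^2&=\frac t{2\pi}\int\operatorname{tr}(b^\dagger b)\,d\omega,\\ \|(1-\chi_0)b\chi_0\|_{\rm HS}^2&=\int\operatorname{tr}(\check b^\dagger\check b)\min(|s|,t)\,ds=o(t).\end{aligned}$$
Replacing $\chi_0$ by $\chi$ adds one dimension and changes these norms by a bounded amount. Thus
$$\frac{\|[b]\|^2_{\rm HS}}t\to\frac1{2\pi}\int\operatorname{tr}(b^\dagger b)\,d\omega.$$
Moreover, for bounded $a$, the difference $[ab]-[a][b]=\chi a(1-\chi)b\chi$ has Hilbert–Schmidt norm $o(\sqrt t)$. By taking adjoints, so does $[ba]-[b][a]$. For every polynomial $\varphi$, induction now gives
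$$\varphi([\tilde\Sigma])\,[\delta\tilde\Sigma]\,\varphi([\tilde\Sigma])=[\varphi(\tilde\Sigma)\,\delta\tilde\Sigma\,\varphi(\tilde\Sigma)]+o(\sqrt t).$$

The spectra of $\tilde\Sigma(\omega)$ and $[\tilde\Sigma]$ lie in a fixed compact interval of positive numbers. Approximating the inverse square root uniformly by polynomials on that interval, we obtain from Eq. (D1)
$$\frac{\|T_{R_t}\|^2}t\to\frac1{2\pi}\int\operatorname{tr}\big[(\tilde\Sigma^{-1}\delta\tilde\Sigma)^2\big]\,d\omega=2g,$$
because $B$ cancels in the trace. This is Eq. (A7).

## Appendix E: Mutual information

The change of variable $x\to\int^x\sqrt f$ preserves the hypotheses and all terms of Eq. (8). We may therefore assume $f\equiv1$.

Efroimovich's inequality [22] states that
$$H[x|Y]\ge\frac12\ln\frac{2\pi\mathrm e}{\langle F_N(t)\rangle+\int(\partial_xP)^2/P}.$$
Equation (7) is uniform on the compact interval. Hence
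$$I[x{:}Y]\le H[x]+\tfrac12\ln(Nt/2\pi\mathrm e)+o(1).$$

For the converse, we construct an estimator from $\boldsymbol m$. Let $\boldsymbol\theta^\perp$ be $\boldsymbol\theta$ rotated by a right angle. Since $\boldsymbol\theta\cdot\boldsymbol\mu'=1$ and $\boldsymbol\mu$ is one-to-one, the map $(x,u)\mapsto\boldsymbol\mu(x)+u\boldsymbol\theta^\perp(x)$ is a diffeomorphism near the interval at $u=0$. Take the first component of its inverse and multiply it by a smooth cutoff. This gives a compactly supported function $\hat x$ on the plane that has value $x$ and gradient $\boldsymbol\theta(x)$ at $\boldsymbol\mu(x)$.

With $\boldsymbol\Delta\equiv\boldsymbol m/Nt-\boldsymbol\mu(x)$, we have
$$\hat x(\boldsymbol m/Nt)-x=\boldsymbol\theta\cdot\boldsymbol\Delta+O(|\boldsymbol\Delta|^2).$$
Equation (A1), Burkholder's inequality and the independence of the sensors give, uniformly in $x$,
$$\langle(\boldsymbol\theta\cdot\boldsymbol\Delta)^2\rangle=\frac{1+o(1)}{Nt},\qquad\langle|\boldsymbol\Delta|^4\rangle\le\frac{C}{(Nt)^2}.$$
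The mean square error is thus $[1+o(1)]/Nt$.

The conditional entropy is at most that of a Gaussian whose variance is this error [23]. Therefore
$$I[x{:}\boldsymbol m]\ge H[x]+\tfrac12\ln(Nt/2\pi\mathrm e)+o(1).$$
Since $I[x{:}\boldsymbol m]\le I[x{:}Y]$, Eq. (8) follows.

## Appendix F: Examples

### 1. The six-state sensor

Here $p=1/2$ and $2J=\langle\lambda\rangle$, where $l$ is uniformly distributed. Scaling the flip rates changes $J$, so $f>0$. If both hopping rates equal $w$, then
$$\Sigma_{22}(\omega)=\langle\lambda\rangle+\frac{6w\operatorname{Var}\lambda}{9w^2+\omega^2}.$$
Changing $w$ leaves $p$ and $J$ fixed and changes the spectrum. Hence $f=0$ and $g>0$.

For the driven ring, $x\to-x$ reverses the process $l_s$ in time. The autocorrelation of $2y-1$ is $\langle\exp(-2\int_0^s\lambda_{l_{s'}}ds')\rangle$, and that of the switches is determined by $\langle\lambda_{l_0}\lambda_{l_s}\rangle$. Both are invariant under this reversal. Moreover, $\Sigma_{12}=0$ by the symmetry $y\to1-y$. Thus $\Sigma$ is even in $x$, and Eq. (9) gives $F_N(t)\le Ct/N$ at $x=0$.

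For the lower bound, let $Q$ now denote the generator of the ring. The density of three switches with successive gaps $s_1$ and $s_2$ is $\langle\lambda\,\mathrm e^{s_1Q}(\lambda\,\mathrm e^{s_2Q}\lambda)\rangle$. At $x=0$, $Q$ acts as $-3$ on centered functions and commutes with $\partial_xQ$, where $(\partial_xQ\,u)_l=(u_{l+1}-u_{l-1})/2$. The derivative of this density is therefore
$$\tfrac16(s_2-s_1)\,\mathrm e^{-3(s_1+s_2)}\sum_l\lambda_l^2(\lambda_{l+1}-\lambda_{l-1}).$$
Up to a sign, the sum equals $(\lambda_1-\lambda_2)(\lambda_2-\lambda_3)(\lambda_3-\lambda_1)$, which is nonzero.

Choose three short disjoint subintervals of $[0,1]$ with unequal gaps, and multiply the centered numbers of jumps of $Y$ in them. Sum this product over $\lfloor t\rfloor$ successive unit intervals. The response of this statistic is a nonzero constant times $N\lfloor t\rfloor$.

Each product has second moment $O(N^3)$. At $x=0$, the array is reversible and has the same spectral gap as one sensor, so the variance of the sum is $O(N^3t)$. The Cramér–Rao inequality gives $F_N(t)\ge{\rm const}\times t/N$.

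### 2. Two ligands

For this receptor, $\zeta^1(0)$ is proportional to the edge vector that equals $1/\rho_l$ on the binding edge of ligand $l$ and $-1/\rho_l$ on its unbinding edge. The span of $\zeta^1(0)$ and $\zeta^2(0)$ also contains the indicator of the binding edges. With the indicator listed first, the Gram matrix of these two vectors is
$$(1-p)\begin{pmatrix}\sum_lc_l&\sum_lc_l/\rho_l\\ \sum_lc_l/\rho_l&2\sum_lc_l/\rho_l^2\end{pmatrix}\to\frac12\begin{pmatrix}1&1\\1&2\end{pmatrix}$$
as $c_1\to0$. Their scalar products with $\partial_x\ln w$ are $1-p$ and $(1-p)/\rho$. Projecting $\partial_x\ln w$ onto their span, and onto the second vector alone, gives
$$f\to\frac{1+q^2}2,\qquad f_\tau\to\frac1{4\rho^2}.$$

For a single receptor, the likelihood is known [6]. Per unit of time spent empty, bound intervals of duration $s$ occur with the Poisson intensity $\nu(s)=\mathrm e^{-s}+c_1\rho\,\mathrm e^{-\rho s}$. Hence
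$$f_{\rm single}=(1-p)\int_0^\infty\frac{(\partial_x\nu)^2}{\nu}\,ds\to\frac12\int_0^\infty\rho^2\mathrm e^{-(2\rho-1)s}\,ds,$$
by monotone convergence. This limit equals $1/[2(1-q^2)]$ for $\rho>1/2$ and is infinite otherwise. Inserting these values into Eq. (11) gives Eq. (12).
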